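# SAMPLING AN UNKNOWN SHELL: A 1/e BARRIER FOR NEGATIVE GENERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Negative-sampling anomaly detectors need synthetic negatives from a thin shell around the normal region. Recent theory supplies them when the region consists of boxes, by first estimating the boxes. We ask how well the shell can be sampled when the region cannot be estimated. *Constructions:* in dimension $D$, dilating a single positive hits the band of thickness $1/D$ with probability at least $1-1/e-o(1)$, whatever the shape. For a convex region, it samples the homothetic shell with total variation error $1/e$. *Limits:* subexponentially many further positives improve neither number. Over all regions, the minimax miss probability with $D^4\le M\le e^D$ positives is $1/e-\Theta(\sqrt{\log M/D})$. For convex regions within a factor $e^\eta$ of a known box, with $\eta D\to\infty$, the minimax sampling error tends to $1/e$ when $\log M\ll\eta D\log(e/\eta)$ and to zero when $\log M\gg\eta D\log(e/\eta)$. Below this threshold we find the limiting minimax error of every radial design: it is the distance from the design's profile to the nonincreasing profiles.

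## 1 INTRODUCTION

A machine that is starting to fail produces readings just outside its normal operating region. A classifier trained against synthetic negatives (Sipple, 2020) receives evidence about such readings only from negatives that land there too.

Anonymous (2026) show that uniform negatives almost never do so in high dimension, while negatives drawn from a shell of relative thickness $1/D$ do so at a constant rate. Their sampler needs the shell's location. For box modes they obtain it from coordinate minima and maxima, using order $D^2\log D$ positives. They also prove that a generator adds no information about the boundary.

A generator, however, only has to *produce a point* near the boundary, which could be much easier than locating the boundary. Can the shell be sampled without learning the mode? How much do extra positives help? Is a mode that is almost a box almost as easy as a box?

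Our contributions:

- **The band-hit rate** (§3.2). Over all modes, dilating one positive is asymptotically minimax optimal if and only if $\log M=o(D)$. We determine the gain from further positives up to constants (Theorem 3.3).
- **The designs that can be sampled** (§3.3). For convex modes we find the limiting minimax error of every radial design, and the order of $\log M$ at which it falls to zero (Theorem 3.5). The barrier outlasts every polynomial sample size once the walls of a box are uncertain by an unbounded number of shell thicknesses.
- **Matching generators** (§4). Three generators give the upper bounds. For a convex mode of unknown position and shape, the first comes within $\delta$ of the $1/e$ barrier using $O(\delta^{-2})$ positives in every dimension.

## 2 BACKGROUND AND RELATED WORK

**Definition 2.1** (Generator). A *generator* is a Markov kernel that takes positives $u_1,\dots,u_M\in\mathbb R^D$ to a point $v\in\mathbb R^D$. The law of $v$ includes the randomness of the positives.

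This is the class of mechanisms in Corollary 3.5 of Anonymous (2026), and it has no computational restriction. Pushing data outward to manufacture negatives is an old heuristic (Bánhalmi et al., 2007), and many learned boundary generators have followed (Ngo et al., 2019; Karzanov & Detyniecki, 2026; Sun & Liu, 2026). We know of no minimax analysis of the task. Boundary samplers such as that of Dieker & Vempala (2014) assume access to the body.

The closest lower bounds concern estimation from uniform points in a convex body. Learning the body needs $2^{\Omega(\sqrt D)}$ points (Goyal & Rademacher, 2009), a bound improved to $2^{\Omega(D)}$ by Kur et al. (2019). Estimating its volume needs $\exp(D^{\Omega(1)})$ points (Eldan, 2009). These bounds do not transfer to generation, since copying a positive samples the body perfectly. Sample amplification gives other tasks where generation is cheaper than learning (Axelrod et al., 2020). Our bounds apply to producing a single point and identify the limiting error exactly.

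We borrow three ideas. Hiding a boundary behind many random convex constraints follows Nazarov (2003) and Eldan (2009), whose argument also compares the sample to a product law. Indexing constraints by tuples of coordinates follows Talagrand (1996). Learning through a bound on total influence or surface area follows Bshouty & Tamon (1996) and Klivans et al. (2008).

## 3 THE LIMITS OF NEGATIVE GENERATION

### 3.1 Setting and the one-positive baseline

Throughout, $\|\cdot\|$ is the sup norm, $d_\infty$ is its distance, and $c,C,D_0$ are positive universal constants. Limits are taken as $D\to\infty$, and $M$ and $\eta$ may depend on $D$.

**Assumption 3.1** (Unknown mode). The cube $Q=[-1,1]^D$ is known. The mode $\mathcal N\subseteq Q$ is an unknown compact set of positive volume, and the positives are i.i.d. $\mathrm{Unif}(\mathcal N)$. The *band* is $A=\{x:0<d_\infty(x,\mathcal N)\le1/D\}$.

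Rescaling $Q$ to side $\rho$ gives the thickness $\rho/(2D)$ of Anonymous (2026). For a class $\mathcal C$ of modes, put
$$\mathrm{Miss}_M(\mathcal C)=\inf_{\text{generators}}\ \sup_{\mathcal N\in\mathcal C}\ \mathbb P(v\notin A).$$
Let $\mathcal S$ be the class of all modes.

**Lemma 3.2** (One positive). *For every mode, $v=(1+1/D)u_1$ misses the band with probability at most $(1+1/D)^{-D}=1/e+O(1/D)$.*

### 3.2 Subexponentially many positives do not raise the hit rate

**Theorem 3.3** (Minimax band-hit rate). *For $D\ge D_0$ and $D^4\le M\le e^D$,*
$$\frac1e-C\sqrt{\frac{\log M}{D}}\ \le\ \mathrm{Miss}_M(\mathcal S)\ \le\ \frac1e-c\sqrt{\frac{\log M}{D}}.$$
*The lower bound already holds for finite unions of separated boxes. For arbitrary $M\ge1$, $\mathrm{Miss}_M(\mathcal S)\to1/e$ if and only if $\log M=o(D)$.*

The hard regions here have many components. The same barrier also appears for a single convex mode that is nearly a known box.

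### 3.3 Convex modes and the 1/e barrier

Let $\mathcal N$ be convex with $0$ in its interior. Define the *volume coordinate*
$$s_{\mathcal N}(x)=\inf\{s>0:x\in s^{1/D}\mathcal N\}.$$
Then $\mathrm{Leb}\{s_{\mathcal N}\le s\}=s\,\mathrm{Leb}(\mathcal N)$.

**Definition 3.4** (Radial designs and near-boxes). A *profile* is a probability density $\varphi$ on $(0,\infty)$. Its *design* $\nu_{\mathcal N,\varphi}$ is the law with density $\varphi(s_{\mathcal N}(x))/\mathrm{Leb}(\mathcal N)$. Put
$$R_M(\mathcal C,\varphi)=\inf_{\text{generators}}\ \sup_{\mathcal N\in\mathcal C}\mathrm{TV}\big(\mathrm{law}(v),\nu_{\mathcal N,\varphi}\big),$$
$$\Delta(\varphi)=\inf\{\mathrm{TV}(\varphi,\psi):\psi\text{ is a nonincreasing profile}\}.$$
For $0<\eta\le1$, the class $\mathcal B_\eta$ consists of the convex modes with $e^{-\eta}Q\subseteq\mathcal N\subseteq Q$.

The uniform law on the shell $b^{1/D}\mathcal N\setminus\mathcal N$ has profile $\mathbf 1_{(1,b]}/(b-1)$, and for it $\Delta=1/b$. Indeed, a nonincreasing profile gives $(1,b]$ mass at most $1-1/b$, and the uniform profile on $(0,b]$ is at distance exactly $1/b$. The *canonical shell* has $b=e$.

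**Theorem 3.5** (Minimax error of every radial design). *Fix a profile $\varphi$. Suppose $\eta D\to\infty$, and let $H=\eta D\log(e/\eta)$.*

*(i) (Barrier.) If $M\ge1$ and $\log M=o(H)$, then $R_M(\mathcal B_\eta,\varphi)\to\Delta(\varphi)$. Random dilations of one positive attain this limit. The lower bound already holds for modes invariant under coordinate sign changes.*

*(ii) (Threshold.) If $\log M/H\to\infty$, then $R_M(\mathcal B_\eta,\varphi)\to0$.*

*In particular, the two limits for the canonical shell are $1/e$ and $0$.*

**Corollary 3.6** (All convex modes). *Over all convex bodies in $\mathbb R^D$, with each design centered at the unknown centroid, the minimax error tends to $\Delta(\varphi)$ whenever $M\to\infty$ and $\log M=o(D)$.*

A generator might give up covering the shell and try only to hit it somewhere. The barrier persists, over a shorter proven range.

**Theorem 3.7** (Hitting the band of a near-box). *If $\eta D\to\infty$ and $\log M=o(\sqrt{\eta D})$, then $\mathrm{Miss}_M(\mathcal B_\eta)\to1/e$.*

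**Remark 3.8** (Reading the barrier). The number $L=\eta D$ measures the uncertainty of the walls in shell thicknesses, and $H=L\log(eD/L)$. Even at $L=\log\log D$, no polynomial number of positives samples the shell asymptotically better than one positive does. In contrast, a radial envelope that is flat on the mode and decays outside it has $\Delta=0$.

On $\mathcal B_\eta$ we have
$$(1+1/D)\mathcal N\subseteq\mathcal N+Q/D\subseteq(1+e^\eta/D)\mathcal N. \tag{1}$$
So $\mathrm{Unif}(A)$ is within $O(\eta+1/D)$ of the canonical shell in total variation. When $\eta\to0$, Theorem 3.5 therefore also applies to the band itself.

## 4 THREE MATCHING GENERATORS

**(G1) Dilate.** Every nonincreasing profile can be written as $\psi=\mathbb E[S^{-1}\mathbf 1_{(0,S]}]$ for a positive random variable $S$ (Khinchin, 1938). Draw $S$ independently of the positives.

**Proposition 4.1** (Dilation). *(i) The point $S^{1/D}u_1$ has law $\nu_{\mathcal N,\psi}$.*

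*(ii) Let $\mathcal N$ be any convex body, let $M\ge2$, and let $\bar u$ be the mean of $u_2,\dots,u_M$. The law of $\bar u+S^{1/D}(u_1-\bar u)$ is within*
$$\mathbb E\min\big\{1,\ C\max(\log S,1/S)/\sqrt M\big\}$$
*in total variation of the $\psi$-design centered at the centroid. Taking $S=e$ samples the canonical shell with error at most $1/e+C/\sqrt M$.*

**(G2) Select and push.** Use half of the positives to choose a radius beyond which the data thin out quickly. Take a positive beyond that radius from the other half, and move it outward by $1/D$. Appendix B gives the selection rule.

**Proposition 4.2** (Selection). *Let $D\ge D_0$ and $M\ge D^4$. On every mode, the miss probability of (G2) is at most:*

*(i) $1/e-c\sqrt{\log M/D}$, if $M\le e^D$;*

*(ii) $M^{-1/(8k)}+CM^{-1/4}$, where $k=D$ in general and $k=\eta D+2$ on $\mathcal B_\eta$.*

Hitting is thus strictly easier than sampling. Suppose $M\ge D^4$ and $1\ll\eta D\ll\log M\ll H$. Then (G2) hits the band of a near-box with probability tending to one, while the minimax error for sampling that band still tends to $1/e$.

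**(G3) Learn, then sample.** Estimate the mode from a fixed set of Haar coefficients, and draw from the design of the estimate.

**Proposition 4.3** (Learning a near-box). *If $H\ge1$ and $\log M\ge4H$, there is an estimator $\widehat{\mathcal N}\in\mathcal B_\eta$ such that, for all $\mathcal N\in\mathcal B_\eta$,*
$$\mathbb E\,\mathrm{TV}\big(\mathrm{Unif}(\widehat{\mathcal N}),\mathrm{Unif}(\mathcal N)\big)\le C\sqrt{H/\log M}.$$

## 5 CONCLUSIONS AND FUTURE WORK

A constant band-hit rate requires neither a box model nor an estimate of the boundary. Dilating a positive achieves it, at the price of leaving up to about a $1/e$ fraction of the negatives inside the mode. In the worst case, reducing that error takes exponentially many positives. For sampling the shell of a near-box, the exponent has the same order as for learning the mode.

**Limitations.** The threshold for merely *hitting* the band of a near-box remains open. We place $\log M$ between the orders $\sqrt{\eta D}$ and $\eta D+\log D$. The positives are assumed uniform, the constants in the lower bounds are large, and we report no experiments.

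The barrier concerns generated points and does not by itself limit detection accuracy. For example, the canonical shell law equals $\big(e\,\mathrm{Unif}(e^{1/D}\mathcal N)-\mathrm{Unif}(\mathcal N)\big)/(e-1)$. Shell averages can therefore be estimated without bias using signed weights, as in positive-unlabeled learning (du Plessis et al., 2014).

## A PROOFS FOR SECTION 3

### A.1 General modes

*Proof of Lemma 3.2.* Since $\|v-u_1\|\le1/D$, a miss means $v\in\mathcal N$. The density of $v$ is at most $(1+1/D)^{-D}/\mathrm{Leb}(\mathcal N)$. □

*Proof of Theorem 3.3.* The upper bound is Proposition 4.2(i). The last assertion follows from the two bounds, Lemma 3.2, and monotonicity in $M$. For the lower bound, put $\zeta=2\sqrt{\log M/D}$. By enlarging $C$, we may assume $\zeta\le1/25$.

**The random region.** Let $n=\lceil4\zeta D\rceil$ and $N=2^n$. For $\sigma\in\{\pm1\}^n$, let
$$B_\sigma=\big(\sigma/2+[-\tfrac14,\tfrac14]^n\big)\times[-1+\zeta,1-\zeta]^{D-n},\qquad V(z)=\mathrm{Leb}(B_\sigma+zQ).$$
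Set $\kappa=4n+D/(1-\zeta)+\zeta D$. Then $\kappa\le(1+23\zeta)D\le2D$, and $V'/V\le\kappa-\zeta D$ on $[0,\infty)$.

Draw independent exponentials $z_\sigma$ of rate $\kappa$. Let $\mathcal N$ be the union of the boxes $B_\sigma+z_\sigma Q$ with $z_\sigma\le\zeta$. These boxes lie in $Q$ and are at mutual distance at least $1/2-2\zeta$.

Write $W_\sigma=V(z_\sigma)\mathbf 1\{z_\sigma\le\zeta\}$, $\bar W=\mathbb EW_\sigma$ and $\bar V=\mathbb EV(z_\sigma)$. Increasing $z$ by $\zeta$ multiplies $V(z)e^{-\kappa z}$ by at most $e^{-\zeta^2D}=M^{-4}$. Hence $\bar W\ge(1-M^{-4})\bar V$. Also $\bar W\ge V(0)/2$ and $\zeta D\ge100\log M$, so
$$\frac{W_\sigma}{N\bar W}\le2e^{2\zeta D}2^{-n}\le M^{-6}.$$
By Chebyshev's inequality, the event $\Omega=\{\mathrm{Leb}(\mathcal N)\ge(1-M^{-2})N\bar W\}$ has probability at least $1-M^{-2}$. On $\Omega$, two positives share a box with probability at most $M^{-4}$.

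**A comparison experiment.** Choose distinct labels $\sigma_1,\dots,\sigma_M$ uniformly. Reweight the law of each $z_{\sigma_j}$ by $V/\bar V$, and draw $u_j$ uniformly from $B_{\sigma_j}+z_{\sigma_j}Q$, with no truncation.

Relative to the law of $z$, counting measure on labels, and Lebesgue measure on positives, this experiment has density at least
$$(N\bar V)^{-M}\prod_j\mathbf 1\{u_j\in B_{\sigma_j}+z_{\sigma_j}Q\}$$
at distinct labels. In the original experiment, label each positive by its box. Its density is at most the same product times $\mathrm{Leb}(\mathcal N)^{-M}$. On $\Omega$ and at distinct labels, the original density is therefore at most $1+C/M$ times the comparison density.

**The hit probability.** A hit requires
$$z_\sigma<d_\infty(v,B_\sigma)\le z_\sigma+1/D \tag{2}$$
for a retained box. Since $\zeta+1/D<1/4$, its label $\sigma$ must be the sign pattern of the first $n$ coordinates of $v$.

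In the comparison experiment, condition on the labels, the positives and $v$. By memorylessness, each $z_\sigma$ is a shifted exponential of rate $\kappa$. So (2) holds for that one label with probability at most $1-e^{-\kappa/D}$. Some region in $\Omega$ therefore has hit probability at most $1-e^{-1-23\zeta}+C/M$. □

### A.2 A random convex near-box

Let $\theta_0\le32^{-5}$ be a sufficiently small universal constant. Take $0<\theta\le\theta_0$, $32\le\beta\le\theta^{-1/5}$, and a positive integer $n$. Put $p=n/\theta$ and $a=D/p=\theta D/n$. We work, for large $D$, in the regime
$$a\to\infty,\qquad a=o(n),\qquad\log M=o(n\log\beta). \tag{3}$$

For $x\ne0$ and $\omega=(i_1,\dots,i_n)\in\{1,\dots,D\}^n$, define
$$w_i(x)=\beta e^{-\beta(1-|x_i|/\|x\|)},\qquad G_\omega(x)=\|x\|^p\prod_{l=1}^nw_{i_l}(x),$$
and let $G_\omega(0)=0$.

Each $G_\omega^{1/p}$ is a norm. To see this, put $b=\beta\theta<1$ and $r(x)=\frac1n\sum_l|x_{i_l}|$. Up to a constant factor, $G_\omega^{1/p}(x)$ equals
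$$\|x\|e^{br(x)/\|x\|}=\max_{0\le t\le1}e^{bt}\big((1-bt)\|x\|+b\,r(x)\big),$$
which is a maximum of norms.

Write $\mathbb E_\omega$ for the uniform average over $\omega$, and a bar for the average over coordinates. Define
$$\lambda(x)=\mathbb E_\omega G_\omega(x)=\|x\|^p\,\overline{w(x)}^{\,n},\qquad \alpha(x,y)=\frac{\overline{\sqrt{w(x)w(y)}}}{\big(\overline{w(x)}\ \overline{w(y)}\big)^{1/2}}.$$
Then $\alpha(x,y)$ is an inner product of Euclidean unit vectors, and
$$\mathbb E_\omega\min\{G_\omega(x),G_\omega(y)\}\le\mathbb E_\omega\sqrt{G_\omega(x)G_\omega(y)}=\sqrt{\lambda(x)\lambda(y)}\,\alpha(x,y)^n. \tag{4}$$
Let $\mathcal G$ be the cone of points $x\neq0$ with $\overline{w(x)}\in[\frac12,2]$ and $\overline{\sqrt{w(x)}}\le3/\sqrt\beta$.

**Lemma A.1** (Typical directions). *Let $x$ be uniform on a cube centered at $0$. The event $x\notin\mathcal G$ has probability at most $\frac12e^{-67\theta D}\beta^{-n}$. For each fixed $y\in\mathcal G$, so does the event $\alpha(x,y)>16/\beta$.*

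*Proof.* Condition on which coordinate has the largest absolute value. The other ratios $|x_i|/\|x\|$ are independent and uniform on $[0,1]$. The averages $\overline{w(x)}$, $\overline{\sqrt{w(x)}}$ and $\overline{\sqrt{w(x)w(y)}}$ thus have independent terms in $[0,\beta]$. Up to an error $\beta/D\le1/\beta$, their means are, respectively, $1-e^{-\beta}$, at most $2/\sqrt\beta$, and at most $6/\beta$.

By Hoeffding's inequality, each average is within $1/\beta$ of its mean except with probability $2e^{-2D/\beta^4}$. The first two estimates give $x\in\mathcal G$. Together with the third they give $\alpha(x,y)\le16/\beta$. Finally, $1\le n\le\theta D$, so for small $\theta_0$,
$$6e^{-2D/\beta^4}\le6e^{-2\theta^{4/5}D}\le\tfrac12e^{-67\theta D}\beta^{-n}.\qquad\square$$

Put $\tau=\beta^ne^{-35n}$ and $\Lambda(x)=\mathbb E_\omega(G_\omega(x)-\tau)_+$. Let $z_\omega=\tau+D^nE_\omega$, where the $E_\omega$ are independent standard exponentials. Define
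$$K_0=\{x\in e^{32\theta}Q:\Lambda(x)\le2a\},\qquad K=\{x\in K_0:G_\omega(x)\le z_\omega\text{ for all }\omega\}.$$
The body $K$ is convex and invariant under sign changes. Since $G_\omega\le\tau$ on $e^{-35\theta}Q$,
$$e^{-35\theta}Q\subseteq K\subseteq e^{32\theta}Q.$$
Thus $e^{-32\theta}K\in\mathcal B_{67\theta}$. We work with $K$ and leave this fixed rescaling implicit.

For $x\in\mathcal G$ we have
$$\lambda(x)\le2a\ \Longrightarrow\ x\in K_0\ \Longrightarrow\ \lambda(x)-1\le\Lambda(x)\le\lambda(x)\le3a. \tag{5}$$
The first implication holds because $\|x\|^p\le2a\,2^n\le e^{32n}$. The second holds because
$$\lambda(x)-\Lambda(x)=\mathbb E_\omega\min\{G_\omega(x),\tau\}\le\sqrt\tau\,\|x\|^{p/2}(3/\sqrt\beta)^n\le(3e^{-3/2})^n\le1.$$
If $\beta=32$, then (5) holds for *all* $x$, since $\tau\le1$ and $w_i\ge32e^{-32}$.

**The planted law.** Give $(z,u_1,\dots,u_M)$ a density proportional to $\prod_j\mathbf 1\{u_j\in K\cap\mathcal G\}$, relative to the law of $z$ and Lebesgue measure. The resulting marginal law of $K$ is our prior.

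Given $K$, the $u_j$ are i.i.d. uniform on $K\cap\mathcal G$. By Lemma A.1, their law is within $M\beta^{-n}=o(1)$ of $\mathrm{Unif}(K)^{\otimes M}$, uniformly in $K$. It therefore suffices to analyze generators under the planted law.

Let $h_\omega=\max\{\tau,G_\omega(u_1),\dots,G_\omega(u_M)\}$. Given the positives, the variables $z_\omega-h_\omega$ are independent exponentials of mean $D^n$. Hence
$$\mathbb P(x\in K\mid u)=\mathbf 1_{K_0}(x)\exp\big(-\mathbb E_\omega(G_\omega(x)-h_\omega)_+\big). \tag{6}$$
Conditioning also on the generator's output does not change this posterior.

**Lemma A.2** (The planted sample). *Under (3), $\lambda(u_1)/a\to1$ in probability, and $\max_{i\ne j}\alpha(u_i,u_j)\le1/2$ with probability tending to one. If also $\log M=o(a)$, then $\max_j\lambda(u_j)/a\to1$ in probability.*

*Proof.* Let $f$ be the probability density proportional to $e^{-\Lambda}\mathbf 1_{K_0\cap\mathcal G}$. Since $\Lambda=0$ on the inner cube, $f\le2/\mathrm{Leb}(e^{-35\theta}Q)$. For $x\sim f$ and fixed $y\in\mathcal G$, Lemma A.1 and the inequality $16/\beta\le\beta^{-1/5}$ give
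$$\mathbb P(\alpha(x,y)>16/\beta)\le\beta^{-n},\qquad\mathbb E\,\alpha(x,y)^n\le2\beta^{-n/5}. \tag{7}$$

Write $g_j=(G_\omega(u_j)-\tau)_+$. On $(K_0\cap\mathcal G)^M$, the planted sample has density proportional to $\exp(-\mathbb E_\omega\max_jg_j)$. Its density relative to $f^{\otimes M}$ is therefore $Z^{-1}\exp(\sum_jO_j)$, where $Z$ normalizes, $O_1=0$, and
$$O_j=\mathbb E_\omega\min\{g_j,\max_{i<j}g_i\}\in[0,2a].$$
By (4) and (5), $O_j\le3a\sum_{i<j}\alpha(u_i,u_j)^n$. Use $e^{O_j}\le1+e^{2a}O_j$ and (7), integrating $u_M,u_{M-1},\dots$ in turn. This gives
$$1\le Z\le\big(1+6ae^{2a}M\beta^{-n/5}\big)^M\to1.$$
The relative density is at least $1/Z$, so the sample is within $o(1)$ of $f^{\otimes M}$ in total variation. The claim about $\alpha$ now follows from (7) and a union bound.

On each ray of $\mathcal G$, the radial measure $r^{D-1}dr$ is proportional to $\lambda^{a-1}d\lambda$. By (5), the weight $e^{-\Lambda}\mathbf 1_{K_0}$ is at most $e^{1-\lambda}$ everywhere on the ray and at least $e^{-\lambda}$ for $\lambda\le2a$. A $\mathrm{Gamma}(a,1)$ variable is at most $2a$ with probability at least $1/2$. So the law of $\lambda$ under $f$ is at most $2e$ times the Gamma law. Chernoff's bound gives
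$$\mathbb P_f(|\lambda/a-1|>\delta)\le Ce^{-c\delta^2a}\qquad(0<\delta\le1),$$
which proves both remaining claims. □

### A.3 Proof of Theorem 3.5 and Corollary 3.6

**Upper bounds.** The map $\varphi\mapsto\nu_{\mathcal N,\varphi}$ extends to a linear $L^1$ isometry. Proposition 4.1(i) therefore gives $R_M\le\Delta(\varphi)$.

For (ii), approximate $\varphi$ within $\epsilon$ in $L^1$ by a finite sum $\sum_jc_jb_j^{-1}\mathbf 1_{(0,b_j]}$ with real coefficients. The profile $b^{-1}\mathbf 1_{(0,b]}$ has design $\mathrm{Unif}(b^{1/D}\mathcal N)$. Hence
$$\mathrm{TV}(\nu_{\widehat{\mathcal N},\varphi},\nu_{\mathcal N,\varphi})\le\epsilon+\sum_j|c_j|\ \mathrm{TV}\big(\mathrm{Unif}(\widehat{\mathcal N}),\mathrm{Unif}(\mathcal N)\big).$$
Take expectations, apply Proposition 4.3, and let $\epsilon\downarrow0$.

**Parameters for the lower bound.** Take $\theta=\theta_0\eta$ and $\beta=\theta^{-1/5}$. Then $67\theta\le\eta$ and $\theta D\log\beta\ge cH$. We can thus choose $n$ with
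$$\max\{\sqrt{\theta D},\ \log M/\log\beta\}\ll n\ll\theta D,$$
which gives (3). Fix a generator and $\epsilon\in(0,1)$. We compare $(K,v)$ under the planted law with $(K,y)$, where $y\sim\nu_{K,\varphi}$ given $K$. Their total variation distance is at most the generator's worst-case error plus $o(1)$.

**Where the target lies.** We can realize $y$ as $(S/s_K(x))^{1/D}x$, where $x$ is uniform on $K$ and $S\sim\varphi$ is independent. Here $s_K(x)$ is uniform on $[0,1]$, and
$$\lambda(y)=(S/s_K(x))^{1/a}\lambda(x).$$
By Lemmas A.1 and A.2, $y\in\mathcal G$ with probability tending to one and $\lambda(y)/a\to1$ in probability. So for some positive sequence $\delta\to0$, the set
$$\mathcal T=\{x\in\mathcal G:\lambda(x)\le(1+\delta)\epsilon^{1/a}a\}$$
satisfies $\mathbb P(y\in\mathcal T)\to1$.

**Outputs in $\mathcal T$ have almost nonincreasing profiles.** Condition on the positives and on an output $v\in\mathcal T$. For $s\ge\epsilon$ we have $\lambda(s^{-1/D}v)\le(1+\delta)a$, so $s^{-1/D}v\in K_0$ by (5). By (6), the conditional distribution function of $s_K(v)$ on $[\epsilon,\infty)$ is
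$$F(s)=e^{-\Phi(\log s)},\qquad\Phi(r)=\mathbb E_\omega\big(e^{-r/a}G_\omega(v)-h_\omega\big)_+.$$
The function $\Phi$ is convex and nonincreasing. Its negative right derivative $k$ is therefore nonincreasing, and
$$0\le k(r)\le e^{-r/a}\lambda(v)/a\le1+\delta\qquad(r\ge\log\epsilon).$$
It follows that $F(s)s^{-1-\delta}$ is nonincreasing. The conditional density is $k(\log s)F(s)/s$, so $s^{-\delta}$ times this density is nonincreasing too.

Now average over the positives and $v$. The subprobability measure $\mu(ds)=\mathbb P(v\in\mathcal T,\ s_K(v)\in ds)$ has a density $q$ on $(\epsilon,\infty)$ such that
$$s^{-\delta}q(s)\text{ is nonincreasing},\qquad\epsilon\,q(\epsilon+)\le(1+\delta)\mu[0,\epsilon].$$
Define $\psi(s)=(1+\delta)^{-1}(\epsilon/s)^\delta q(s)$ for $s>\epsilon$, and extend it to $(0,\epsilon]$ by the constant $\psi(\epsilon+)$. This function is nonincreasing and has integral at most one. It thus lies below a nonincreasing profile, which gives $\int(\varphi-\psi)_+\ge\Delta(\varphi)$.

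**A distinguishing event.** On $I=(\epsilon,1/\epsilon)$,
$$\int_I|q-\psi|\le1-\epsilon^{2\delta}/(1+\delta)\to0.$$
Let $B=\{s\in I:\varphi(s)>q(s)\}$. Then
$$\begin{aligned}\mathbb P(y\in\mathcal T,\,s_K(y)\in B)-\mathbb P(v\in\mathcal T,\,s_K(v)\in B)&\ge\int_I(\varphi-q)_+-o(1)\\&\ge\Delta(\varphi)-\int_{I^c}\varphi-o(1).\end{aligned}$$
Letting $D\to\infty$ and then $\epsilon\downarrow0$ proves (i).

The hard modes have centroid $0$, so the case $\eta=1$ gives the lower bound in Corollary 3.6. Its upper bound follows from Proposition 4.1(ii) and dominated convergence. □

### A.4 Proof of Theorem 3.7

Lemma 3.2 gives the upper bound. For the lower bound, take $\beta=32$. Let $\theta/\eta\to0$ slowly enough that $1+\log M=o(\sqrt{\theta D})$. Choose $n$ with
$$\sqrt{\theta D}\ll n\ll\theta D/(1+\log M).$$
Then (3) holds and $\log M=o(a)$.

Fix $\delta\in(0,1/4)$. By Lemma A.2, we may condition on a sample with $\lambda(u_j)\le(1+\delta)a$ for all $j$ and $\alpha(u_i,u_j)\le1/2$ for all $i\neq j$. Condition also on $v$. Put $t=e^{67\theta}\to1$ and $y=e^{-t/D}v$. By (1), a hit requires $y\in K$ and $v\notin K$.

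*Case 1: $\lambda(y)\le(1+2\delta)a$.* Both points lie in $K_0$ by (5). Their exponents in (6) differ by at most
$$\lambda(v)-\lambda(y)=(e^{t/a}-1)\lambda(y)\le1+2\delta+o(1).$$
Since $v\in K$ implies $y\in K$, the hit probability is at most $1-e^{-1-2\delta}+o(1)$.

*Case 2: $\lambda(y)>(1+2\delta)a$.* We may assume $y\in K_0$, so $\lambda(y)\le3a$. The unit vectors representing the positives make pairwise angles of at least $60^\circ$. Hence at most one index $j$ has $\alpha(y,u_j)>\sqrt3/2$. Bound that index's overlap with $y$ by $\lambda(u_j)$, and use (4) for the others:
$$\begin{aligned}\mathbb E_\omega(G_\omega(y)-h_\omega)_+&\ge\lambda(y)-\tau-\sum_j\mathbb E_\omega\min\{G_\omega(y),G_\omega(u_j)\}\\&\ge\delta a-1-3aM(\sqrt3/2)^n\to\infty.\end{aligned}$$
By (6), the hit probability is $o(1)$.

Both bounds are uniform in $v$. Let $\delta\downarrow0$. □

## B PROOFS FOR SECTION 4

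*Proof of Proposition 4.1.* Given $S$, the point $S^{1/D}u_1$ is uniform on $S^{1/D}\mathcal N$. Averaging over $S$ proves (i).

For (ii), place the centroid at $0$. Given $S$ and $\bar u$, the output is uniform on $S^{1/D}(\mathcal N+\xi)$, where $\xi=(S^{-1/D}-1)\bar u$.

Let $\mathbf n$ be the outer unit normal. Draw $x\in\partial\mathcal N$ with density $\langle x,\mathbf n\rangle/(D\,\mathrm{Leb}(\mathcal N))$ relative to surface measure, and put $Y=\mathbf n/\langle x,\mathbf n\rangle$. Translation by $\xi$ uncovers a length at most $|\xi|_2$ of each chord parallel to $\xi$. Cauchy's projection formula then gives
$$\mathrm{TV}\big(\mathrm{Unif}(\mathcal N+\xi),\mathrm{Unif}(\mathcal N)\big)\le\frac{1}{2\,\mathrm{Leb}(\mathcal N)}\int_{\partial\mathcal N}|\langle\xi,\mathbf n\rangle|=\frac D2\,\mathbb E_Y|\langle\xi,Y\rangle|.$$

For fixed $Y$, the variable $\langle u_1,Y\rangle$ has mean zero and is at most one. Its $L^1$ norm is therefore at most two. Linear functionals of log-concave vectors satisfy $\|\cdot\|_{L^2}\le C\|\cdot\|_{L^1}$ (Borell, 1974), so $\mathbb E|\langle\bar u,Y\rangle|\le C/\sqrt M$. Finally, $D|S^{-1/D}-1|\le\max(\log S,1/S)$. □

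*Proof of Proposition 4.2.* Let $R=\|u_1\|$ and $J(r)=(1-1/(Dr))_+^{D-1}$. For $r\in\{0,1/D,\dots,1\}$, define
$$T(r)=\mathbb P(R>r),\qquad B(r)=\mathbb E\big[J(R)\mathbf 1\{R>r+1/D\}\big].$$
The map $\Psi(x)=x+x/(D\|x\|)$ is injective and moves points by $1/D$. Its inverse has Jacobian $J(\|y\|)$ at $y$. If $x$ is uniform on $\mathcal N\cap\{\|x\|>r\}$, a change of variables gives
$$\mathbb P(\Psi(x)\notin A)=\mathbb P(\Psi(x)\in\mathcal N)\le B(r)/T(r).$$

Compute empirical versions $\widehat T,\widehat B$ from the first half of the positives. Among grid points with $\widehat T(r)\ge M^{-1/8}/4$, choose one minimizing $\widehat B/\widehat T$. Apply $\Psi$ to the first positive in the second half whose norm exceeds $r$. If there is none, output $0$.

By Hoeffding's inequality and $D\le M^{1/4}$, all estimates are within $M^{-3/8}$ of their means except with probability $CM^{-1/4}$. On this event, every eligible ratio is accurate to $8M^{-1/4}$, and every $r$ with $T(r)\ge M^{-1/8}/2$ is eligible. The second half contains a suitable positive except with probability $\exp(-cM^{7/8})$. Thus
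$$\mathbb P(v\notin A)\le\min\{B(r)/T(r):T(r)\ge M^{-1/8}/2\}+CM^{-1/4}. \tag{8}$$

Suppose $T(1-k/D)\ge1/2$ for an integer $1\le k\le D$. Since $T(1)=0$, there is a first grid point $r\ge1-k/D$ with $T(r+1/D)\le M^{-1/(8k)}T(r)$. It satisfies $T(r)\ge M^{-1/8}/2$. The minimum in (8) is then at most $J(1)M^{-1/(8k)}$.

The supposition always holds with $k=D$. On $\mathcal B_\eta$ it holds for some $k\le\eta D+2$, because $\mathbb P(R\le e^{-\eta}(1-1/D))\le(1-1/D)^D\le1/2$. This proves (ii).

For (i), put $\gamma=\sqrt{\log M/D}\le1$ and $k=\lceil\gamma D/2\rceil$. If the supposition holds, the minimum in (8) is at most $J(1)e^{-\gamma/8}$. Otherwise, $r=0$ bounds it by $\frac12J(1)+\frac12J(1-\gamma/2)$. Both bounds are at most $1/e-c\gamma+C/D$. Since $M^{-1/4}\le1/D=o(\gamma)$, the claim follows. □

*Proof of Proposition 4.3.* Let $m=\mathrm{Unif}(Q)$. Let $P_i$ delete coordinate $i$, and put $\pi_i=2\,\mathrm{Leb}_{D-1}(P_i\mathcal N)/\mathrm{Leb}(\mathcal N)$. Adding the coordinate segments of $tQ$ one at a time, and using $Q\subseteq e^\eta\mathcal N$, gives
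$$1+t\sum_i\pi_i\le\frac{\mathrm{Leb}(\mathcal N+tQ)}{\mathrm{Leb}(\mathcal N)}\le(1+te^\eta)^D.$$
Letting $t\downarrow0$ yields $\sum_i\pi_i\le e^\eta D$.

**Few Haar coefficients matter.** Let $(\chi_k)$ be the tensor Haar basis of $L^2(m)$. In each coordinate, the constant has level $0$, and level $j\ge1$ contains $2^{j-1}$ functions. Choose a random index $k$ with probability $\langle\mathbf 1_{\mathcal N},\chi_k\rangle^2/m(\mathcal N)$, and let $\ell_i$ be its level in coordinate $i$. Then $m(\mathcal N)\mathbb P(\ell_i>j)$ is the squared error made by averaging $\mathbf 1_{\mathcal N}$ over $2^j$ equal intervals in that coordinate.

The lines in direction $i$ that meet $\mathcal N$ have measure $\pi_im(\mathcal N)$, and each meets it in an interval. For $j=0$, a chord of relative length $r$ contributes $r(1-r)\le1-r$. For any $j$, a chord cuts at most two of the $2^j$ intervals and contributes at most $2^{-j}$. Consequently,
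$$\sum_i\mathbb P(\ell_i>j)\le\min\Big\{\sum_i(\pi_i-1),\ 2^{-j}\sum_i\pi_i\Big\}\le D\min\{2\eta,\ 3\cdot2^{-j}\}.$$

Define $\mathrm{cost}(k)=\sum_{i:\ell_i>0}\log(4^{\ell_i}/\eta)$. The last bound, used at $j=0$ and summed over $j$, gives $\mathbb E\,\mathrm{cost}(k)\le CH$. Also
$$\sum_ke^{-\mathrm{cost}(k)}=(1+\eta/2)^D\le e^H.$$
The set $\mathcal I=\{k:\mathrm{cost}(k)\le\frac12\log M\}$ does not depend on $\mathcal N$ and has at most $e^H\sqrt M$ elements. By Markov's inequality, $\mathbb P(k\notin\mathcal I)\le CH/\log M$.

**Estimation.** Write $F_{\mathcal N}=\mathbf 1_{\mathcal N}/m(\mathcal N)$ and
$$\widehat F=\sum_{k\in\mathcal I}\Big(\frac1M\sum_j\chi_k(u_j)\Big)\chi_k.$$
Each coefficient is unbiased and has variance at most $1/(Mm(\mathcal N))$. Hence
$$m(\mathcal N)\,\mathbb E\|\widehat F-F_{\mathcal N}\|_{L^2(m)}^2\le\frac{CH}{\log M}+\frac{e^H}{\sqrt M}\le\frac{C'H}{\log M}.$$

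Choose $\widehat{\mathcal N}\in\mathcal B_\eta$ minimizing $\|F_{\widehat{\mathcal N}}-\widehat F\|_{L^2(m)}$. A minimizer exists by compactness, and the choice is measurable because $\widehat F$ takes finitely many values. By Cauchy–Schwarz and the triangle inequality,
$$\mathrm{TV}\big(\mathrm{Unif}(\widehat{\mathcal N}),\mathrm{Unif}(\mathcal N)\big)=\int_{\mathcal N}(F_{\mathcal N}-F_{\widehat{\mathcal N}})_+\,dm\le2\sqrt{m(\mathcal N)}\,\|\widehat F-F_{\mathcal N}\|_{L^2(m)}.$$
Taking expectations completes the proof. □
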